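\documentclass[aps,prl,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Chernoff Distances Determine the Information in Correlated Population Codes Away from Criticality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Mutual Information (MI) between a stimulus and a population of interacting stochastic neurons, each of which receives a weak stimulus-dependent input. We prove that, when the susceptibilities of the population are finite, the Chernoff Distances between response probabilities determine both the MI and the optimal probability of error, up to factors that tend to one as the inputs become weak. The bounds are uniform in the number of neurons and in the number, dimension and distribution of the stimuli. They cover maximum entropy models and recurrent spiking networks. For homogeneous ferromagnetic populations, the distances determine the MI if and only if the susceptibility is bounded. For recurrent networks we find the exact coupling strength beyond which they can fail to do so.
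\end{abstract}

\maketitle

A stimulus typically changes the firing of a single neuron by little, and it is represented accurately only by the joint activity of many neurons. These neurons interact, and the set of stimuli that they must tell apart is enormous. The Mutual Information (MI) of such a code involves all stimuli and all activity patterns at once. A much simpler description is the table of distances between the response probabilities, taken two stimuli at a time. Much of the analysis of neural data rests on such tables \cite{kw}. It is therefore important to know when they determine the information in the code.

Kang and Sompolinsky \cite{ks} addressed this question for $N$ independent neurons and a fixed stimulus ensemble, in the limit of large $N$. For a continuous stimulus the MI is then governed by the Fisher Information \cite{fisher}. For finitely many stimuli they found that the smallest Chernoff Distance sets the rate at which the MI saturates and the error vanishes. Exponential saturation has recently been found in independent models fitted to large recordings \cite{li}. Correlated populations have mostly been studied through the Fisher Information \cite{corr} or numerically \cite{maxent}. General bounds on the MI in terms of pairwise distances are known \cite{ho}, but the distances in the upper and lower bounds differ by a factor of four, even for Gaussian noise. Universality theorems replace weak independent observations by Gaussian ones \cite{univ}, with an additive error that grows with $N$ at fixed tuning. For independent neurons one can also compare codes one neuron at a time, since being more informative for every prior is preserved under products \cite{km}. Neither argument applies when the neurons interact.

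In this paper we prove that an interacting population with weak inputs and finite susceptibilities carries the same information, and makes errors at the same rate, as a Gaussian channel with nearly the same Chernoff Distances. Correlations therefore act on these quantities only through the distances. The approximation is a small rescaling of the distances, so it remains meaningful when the MI is logarithmic in $N$, extensive, or exponentially close to saturation. We then show that the result holds in ferromagnetic populations all the way to the critical point, and that it fails there.

We consider binary responses ${\bf r}\in\{0,1\}^N$ to a stimulus $\theta$ with an arbitrary prior $p$. The MI, in nats, is denoted by $I$. The Chernoff Distance is $D_C=\max_{0<\lambda<1}D_\lambda$, where
\begin{equation}
D_\lambda(\theta,\phi)=-\ln\sum_{\bf r}P({\bf r}|\theta)^\lambda P({\bf r}|\phi)^{1-\lambda}.
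\end{equation}
Unit $i$ receives an input $h_i(\theta)$. The inputs have \emph{depth} $\epsilon$ if $|h_i(\theta)-h_i(\phi)|\le\epsilon$ for all $i,\theta,\phi$. No smoothness in $\theta$ is assumed, and the distances, which can be of order $N\epsilon^2$, may be arbitrarily large. We measure the inputs from those of a fixed stimulus $\theta_0$, so that $h(\theta_0)=0$, and write $Q=P(\cdot|\theta_0)$.

We treat three kinds of population. In an \emph{equilibrium population},
\begin{equation}
P({\bf r}|\theta)\propto Q({\bf r})\,e^{h(\theta)\cdot{\bf r}},
\end{equation}
where $Q>0$ may contain interactions of any order. This includes the maximum entropy models of Ref.~\cite{maxent}. Let $m_i$ and $C_{ij}=\partial m_i/\partial h_j$ be the means and covariances in a field $h$, and let $\Delta$ be the diagonal matrix of the variances $\Delta_i=m_i(1-m_i)$. We require that for all $h\in\mathbb R^N$, all $i$, and all directions $b$ with $\|b\|_\infty\le1$,
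\begin{equation}
\sum_j|C_{ij}|\le\chi\Delta_i,\quad \sum_j|\partial_bC_{ij}|\le\chi\Delta_i,\quad C\succeq\frac{\Delta}{\chi}.
\label{reg}
\end{equation}
That is, the linear and nonlinear susceptibilities are finite, and no combination of responses is free of noise. Theorem 2 below verifies Eq.~(\ref{reg}) for Ising models.

In a \emph{recurrent network}, $i$ labels a neuron in a time bin. The labels are ordered in time, and
\begin{equation}
P(r_i=1|r_{<i},\theta)=\sigma\big(F_i(r_{<i})+h_i(\theta)\big),
\end{equation}
where $\sigma(x)=1/(1+e^{-x})$ and the functions $F_i$ are arbitrary. Linear $F_i$ give the logistic form of the coupled spiking models of Ref.~\cite{pillow}. Let $J_{ij}$ be the largest change in $F_i$ caused by flipping $r_j$. We require
\begin{equation}
\sum_jJ_{ij}\le4\rho,\qquad\sum_iJ_{ij}\le4\rho,
\label{rho}
\end{equation}
with $\rho<1$. The gain of unit $i$ is $g_i=\sigma'(F_i)$.

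Finally, a \emph{Gaussian population} responds with a vector $a_\theta$ plus standard Gaussian noise. It is specified by the squared distances $K_{\theta\phi}=|a_\theta-a_\phi|^2$, and no depth condition is imposed on it. We call matrices $K$ of this form Euclidean, and denote the MI by $I_G(K)$. Here $D_\lambda=\lambda(1-\lambda)K/2$ and $D_C=K/8$.

With $u=h(\theta)-h(\phi)$, we associate to the first two kinds of population the Euclidean matrices
\begin{equation}
\bar K_{\theta\phi}=u^TC(0)u,\qquad \bar K_{\theta\phi}=\sum_i\langle g_i\rangle_Q\,u_i^2,
\label{Kbar}
\end{equation}
respectively. Throughout, the constants $A$, $B$ and those implied by $O(\cdot)$ depend only on $\chi$ and $\rho$.

\medskip\noindent{\bf Theorem 1.} {\it There is a constant $A$ with the following property. Take two populations of any of the three kinds and of any sizes, which respond to the same stimuli with depth $\epsilon\le1/A$. If their Chernoff Distances obey
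\begin{equation}
D_C(\theta,\phi)\ge(1+A\epsilon)\,D_C'(\theta,\phi)\quad\text{for all }\theta,\phi,
\label{order}
\end{equation}
then $I\ge I'$ for every prior. Moreover, equilibrium populations and recurrent networks have $D_C=(1+O(\epsilon))\bar K/8$ and}
\begin{equation}
I_G\big((1-A\epsilon)\bar K\big)\le I\le I_G\big((1+A\epsilon)\bar K\big).
\label{main}
\end{equation}

The proof reveals the responses one at a time and represents those not yet seen by a Gaussian population. Because of the interactions, the geometry of this Gaussian population must be updated after every observation. A similar use of the remaining conditional variance is familiar from martingale central limit theorems \cite{bolt}. The point here is that every error term will be a small fraction of a main term that belongs to the same pair of stimuli, so that a rescaling of the distances absorbs all errors.

We begin with finitely many stimuli. For a positive vector $v=(v_\theta)$ consider the three functions
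\begin{equation}
\Phi(v)=\sum_\theta v_\theta\ln\frac{v_\theta}{\|v\|_1},\qquad -v_1^\lambda v_2^{1-\lambda},\qquad \|v\|_\alpha .
\label{scores}
\end{equation}
In the second, $1$ and $2$ are any two stimuli. In the third, which goes back to Arimoto \cite{arimoto}, $\alpha\ge2$. For the first two we set $\alpha=1$. All three are homogeneous of degree one. The \emph{value} of a population is
\begin{equation}
V=\sum_{\bf r}\Phi\big(\{p_\theta P({\bf r}|\theta)\}_\theta\big).
\end{equation}
In the first case $V=I-H$, where $H$ is the stimulus entropy. In the second, $V=-p_1^\lambda p_2^{1-\lambda}e^{-D_\lambda}$. The third will give the probability of error.

Let $vx$ denote the componentwise product. Direct differentiation gives
\begin{equation}
\tfrac12\nabla^2\Phi(v)[vx,vx]=\sum_{\theta\ne\phi}w_{\theta\phi}(v)(x_\theta-x_\phi)^2 .
\label{hess}
\end{equation}
For the first and third functions,
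\[
w_{\theta\phi}=\tfrac c4\,v_\theta^\alpha v_\phi^\alpha\,\|v\|_\alpha^{1-2\alpha},
\]
with $c=1$ and $c=\alpha-1$, respectively. For the second, the only nonzero weights are $w_{12}=w_{21}=\lambda(1-\lambda)v_1^\lambda v_2^{1-\lambda}/4$. Each nonzero weight $w$ is positive and homogeneous of degree one. In the variables $z_\theta=\ln v_\theta$ it obeys
\begin{equation}
\sum_\theta\Big|\frac{\partial\ln w}{\partial z_\theta}\Big|\le4\alpha,\qquad
\sum_{\theta,\phi}\Big|\frac{\partial^2\ln w}{\partial z_\theta\partial z_\phi}\Big|\le4\alpha^2 .
\label{lip}
\end{equation}
Indeed, the gradient of $\ln\|v\|_\alpha$ is a probability vector $\pi$, and its Hessian is $\alpha({\rm diag}\,\pi-\pi\pi^T)$. These bounds do not depend on the number of stimuli.

For a function $f$ that is homogeneous of degree one, define $f^K(v)=\langle f(vG)\rangle$, where $G_\theta=\exp(a_\theta\cdot Z-|a_\theta|^2/2)$ and $Z$ is a standard Gaussian vector. By homogeneity $f^K$ is invariant under rigid motions of the points $a_\theta$, so it depends only on $K$. The value of the Gaussian population is $\Phi^K(p)$, and Eq.~(\ref{hess}) holds for $\Phi^K$ with the weights $w^K$.

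If $K$ and $K'$ are Euclidean, so is $K_s=(1-s)K+sK'$. Let $\Gamma$ be the corresponding interpolation of the Gram matrices. Gaussian integration by parts gives
\begin{align}
\frac{df^{K_s}}{ds}&=\frac12\sum_{\theta,\phi}\frac{d\Gamma_{\theta\phi}}{ds}\,(v_\theta v_\phi\partial_\theta\partial_\phi f)^{K_s}\nonumber\\
&=-\frac14\sum_{\theta\ne\phi}(K'-K)_{\theta\phi}\,(v_\theta v_\phi\partial_\theta\partial_\phi f)^{K_s},
\label{ibp}
\end{align}
where $\partial_\theta=\partial/\partial v_\theta$ and the second line uses Euler's relation $\sum_\phi v_\phi\partial_\theta\partial_\phi f=0$. For $f=\Phi$ this reads
\begin{equation}
\frac{d\Phi^{K_s}}{ds}=\sum_{\theta\ne\phi}w^{K_s}_{\theta\phi}\,(K'-K)_{\theta\phi}.
\label{mono}
\end{equation}
Thus the Gaussian value increases with every distance. For the MI this is the entropic Kneser-Poulsen theorem of Aishwarya and Li \cite{al}. For $f=w$, Eqs.~(\ref{lip}) and (\ref{ibp}) give, for any positive vector $L$,
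\begin{equation}
\Big|\ln\frac{w^{K_s}(vL)}{w^K(v)}\Big|\le4\alpha\max|\ln L_\theta|+5\alpha^2\max|K'-K| .
\label{stable}
\end{equation}

Now let the response be revealed in finitely many steps, in an order that may be random but does not depend on $\theta$. At a given step, let $L_\theta$ be the conditional probability of the new observation under $\theta$, divided by that under $Q$, and put $\ell_{\theta\phi}=(L_\theta-L_\phi)^2$. Brackets denote the average over this step under $Q$, given the history, so that $\langle L_\theta\rangle=1$. Attach a Euclidean matrix to every history, equal to $K_0$ at the start and to zero at the end. Let $K$ and $K'$ be its values before and after the step.

\medskip\noindent{\bf Lemma.} {\it Suppose that always $|\ln L_\theta|\le\delta$ and $|K'-K|_{\theta\phi}\le\delta^2$, where $\alpha\delta\le1/10$. Suppose that, with a fixed sign,
\begin{equation}
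\pm\langle K-K'-\ell\rangle\ge15\alpha\delta\,\big\langle\ell+|K'-K|\big\rangle
\label{cond}
\end{equation}
for every history and every pair of stimuli. Then $\pm[\Phi^{K_0}(p)-V]\ge0$.}\medskip

To prove this, let $v$ be the prior multiplied by all the previous factors $L$. The quantity $\Phi^K(v)$ starts at $\Phi^{K_0}(p)$, and its final mean is $V$. Put $x=L-1$. By Eq.~(\ref{hess}), the Taylor remainder $\Phi^K(vL)-\Phi^K(v)-\nabla\Phi^K(v)\cdot vx$ equals
\[
\int_0^12(1-t)\sum_{\theta\ne\phi}\frac{w^K_{\theta\phi}\big(v(1+tx)\big)\,\ell_{\theta\phi}}{(1+tx_\theta)^2(1+tx_\phi)^2}\,dt ,
\]
and the linear term has mean zero. The further increment $\Phi^{K'}(vL)-\Phi^K(vL)$ is the integral of Eq.~(\ref{mono}). Applying Eq.~(\ref{stable}) to both integrals, we obtain
\begin{align}
&\langle\Phi^{K'}(vL)\rangle-\Phi^K(v)\nonumber\\
&\quad=\sum_{\theta\ne\phi}w^K_{\theta\phi}(v)\,\big\langle\xi_{\theta\phi}\ell_{\theta\phi}+\zeta_{\theta\phi}(K'-K)_{\theta\phi}\big\rangle ,
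\end{align}
where $|\ln\xi|,|\ln\zeta|\le9\alpha\delta$. These factors differ from one by at most $15\alpha\delta$. By Eq.~(\ref{cond}) every term of the sum is nonpositive for the upper sign and nonnegative for the lower sign. Adding the steps proves the Lemma.

We first apply the Lemma to an equilibrium population. Reveal the neurons in uniformly random order, as is done in the study of Glauber dynamics \cite{ce}. Conditioning on a neuron is the limit of an infinite field on it. Hence Eq.~(\ref{reg}) holds for the conditional law of the $n$ neurons not yet seen. In this argument all vectors and matrices refer to these neurons, and are evaluated at $h=0$ unless stated otherwise.

We use one elementary fact. If $E$ is symmetric and $\sum_j|E_{ij}|\le\gamma\Delta_i$, then $\Delta^{-1/2}E\Delta^{-1/2}$ has norm at most $\gamma$, because it is symmetric and similar to $\Delta^{-1}E$. For a pair of stimuli define
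\begin{equation}
q=u^TCu,\qquad R=|\Delta^{-1/2}Cu|^2 .
\end{equation}
The last condition in Eq.~(\ref{reg}) gives $|\Delta^{1/2}u|^2\le\chi^2R$.

By the first condition, a field of size $\epsilon$ changes each of $\ln m_i$, $\ln(1-m_i)$ and $\ln\Delta_i$ by at most $\chi\epsilon$. In particular $|\ln L_\theta|\le\chi\epsilon$. The mean responses to $\theta$ and $\phi$ differ by $\tilde Cu$, where $\tilde C$ is the average of $C(h)$ on the segment from $h(\phi)$ to $h(\theta)$. By the second condition, the elementary fact applies to $\tilde C-C$ with $\gamma=O(\epsilon)$. Therefore
\begin{equation}
\langle\ell\rangle=\frac1n|\Delta^{-1/2}\tilde Cu|^2=(1+O(\epsilon))\frac Rn .
\label{e1}
\end{equation}

Next, $q$ is the variance of $u\cdot{\bf r}$. Suppose that neuron $i$ is chosen. Let $q^1$ and $q^0$ be the variances given $r_i=1$ and $r_i=0$. The two conditional means differ by $\mu_i=(Cu)_i/\Delta_i$. With $\kappa_i=\partial_u^2m_i$, which is the joint cumulant of $r_i$, $u\cdot{\bf r}$ and $u\cdot{\bf r}$, we have
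\begin{align*}
q&=m_iq^1+(1-m_i)q^0+\Delta_i\mu_i^2,\\
\kappa_i&=\Delta_i\big[q^1-q^0+(1-2m_i)\mu_i^2\big].
\end{align*}
Equation (\ref{reg}) gives $|\mu_i|\le\chi\epsilon$ and $|\kappa_i|\le\chi\Delta_i\epsilon^2$. The new variance $q'$ thus obeys $|q'-q|\le3\chi^2\epsilon^2$. For given $i$, the mean of $|q'-q|$ is at most
\[
2\Delta_i|q^1-q^0|+\Delta_i\mu_i^2\le2|\kappa_i|+3\Delta_i\mu_i^2 .
\]
Now $\sum_i\Delta_i\mu_i^2=R$. Choosing $b_i={\rm sgn}\,\kappa_i$ and using the elementary fact again, $\sum_i|\kappa_i|=u^T(\partial_bC)u\le\chi^3R$. Hence
\begin{equation}
\langle q-q'\rangle=\frac Rn,\qquad\langle|q'-q|\rangle\le(2\chi^3+3)\frac Rn .
\label{e2}
\end{equation}

Take $K=(1\pm B\alpha\epsilon)q$, with $B\alpha\epsilon\le1$, and $\delta=3\chi\epsilon$. By Eqs.~(\ref{e1}) and (\ref{e2}), the left side of Eq.~(\ref{cond}) is $(B\alpha\epsilon+O(\epsilon))R/n$. The right side is $O(\alpha\epsilon)R/n$, with a constant that does not depend on $B$. The Lemma therefore applies with either sign once $B$ is large enough, and
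\begin{equation}
\Phi^{(1-B\alpha\epsilon)\bar K}(p)\le V\le\Phi^{(1+B\alpha\epsilon)\bar K}(p).
\label{sand}
\end{equation}

We next consider a recurrent network, and reveal its units in their temporal order. Since $|(\ln\sigma)'|\le1$ and $|(\ln\sigma')'|\le1$, step $i$ has $|\ln L_\theta|\le\epsilon$ and $\langle\ell\rangle=(1+O(\epsilon))g_iu_i^2$. Let $\gamma_k$ be the smallest value of $g_k$. The range of $F_k$ has length at most $4$, so $g_k\le e^4\gamma_k$.

Run two copies of the network under $Q$ with the same $r_{<i}$, opposite values of $r_i$, and the same uniform random numbers afterwards. Because $\sigma'\le1/4$, the probabilities $d_j$ that they disagree at $j>i$ obey $d_j\le\sum_lJ_{jl}d_l/4$, with $d_i=1$. It follows that
\begin{equation}
\big|\langle g_k|r_{\le i}\rangle_Q-\langle g_k|r_{<i}\rangle_Q\big|\le\gamma_kT_{ki},
\label{infl}
\end{equation}
where $T=e^4J\sum_{n\ge0}(J/4)^n$. By Eq.~(\ref{rho}), the row and column sums of $T$ are at most $T_0=4e^4/(1-\rho)$.

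After step $i$ we use the matrix
\[
K=\sum_{k>i}u_k^2\Big[\langle g_k|r_{\le i}\rangle_Q\pm B\alpha\epsilon\,\gamma_k\Big(1+\sum_{i<j<k}T_{kj}\Big)\Big].
\]
It is Euclidean when $B\alpha\epsilon(1+T_0)\le1$, since the coefficients are then nonnegative. Put
\[
R_i=\gamma_iu_i^2+\sum_{k>i}\gamma_kT_{ki}u_k^2=O(\epsilon^2).
\]
At step $i$ we have $\langle K-K'\rangle=g_iu_i^2\pm B\alpha\epsilon R_i$. Also $g_iu_i^2\le e^4R_i$, and Eq.~(\ref{infl}) gives $|K'-K|\le(e^4+2)R_i$. We may therefore take $\delta=O(\epsilon)$. The left side of Eq.~(\ref{cond}) is $(B\alpha\epsilon+O(\epsilon))R_i$ and the right side is $O(\alpha\epsilon)R_i$, so the Lemma again applies for large $B$. The initial matrix lies within the factors $1\pm B\alpha\epsilon(1+T_0)$ of $\bar K$. By Eq.~(\ref{mono}), Eq.~(\ref{sand}) holds for recurrent networks too, after $B$ is enlarged.

Theorem 1 now follows. With the first function in Eq.~(\ref{scores}), Eq.~(\ref{sand}) gives Eq.~(\ref{main}). With the second it gives $D_\lambda=(1+O(\epsilon))\lambda(1-\lambda)\bar K/2$ uniformly in $\lambda$, and hence the formula for $D_C$. For a Gaussian population set $\bar K=K$. For large $A$, Eq.~(\ref{order}) then implies $(1-B\epsilon)\bar K\ge(1+B\epsilon)\bar K'$ entry by entry, and Eqs.~(\ref{mono}) and (\ref{sand}) give $I\ge I'$.

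To pass to a general prior, apply these inequalities to the empirical distribution of $M$ independent stimuli. The mean of its MI is the mean of
\[
X_M=\ln\frac{P({\bf r}|\theta_1)}{M^{-1}\sum_jP({\bf r}|\theta_j)},
\]
with ${\bf r}$ the response to $\theta_1$. It is at most $I$, by concavity of the MI in the prior. It tends to $I$ by the law of large numbers and Fatou's lemma, which applies because $\langle e^{-X_M}\rangle\le1$. This completes the proof.

Equation (\ref{main}) transfers results on Gaussian channels to interacting populations. If the inputs are linear in $\theta$, the Gaussian population observes $\theta$ with a noise covariance equal to the inverse of the Fisher Information matrix. This is a finite-$N$ form of the relation of Refs.~\cite{ks,fisher}. For discrete stimuli, Eq.~(\ref{main}) bounds $H-I$ from both sides, however small it is. For $M$ equiprobable stimuli at a common Chernoff Distance $D$, the classical result for orthogonal signals \cite{gallager} gives
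\begin{equation}
I=(1+o(1))\min(\ln M,\,2D)
\label{equi}
\end{equation}
as $D\to\infty$ and $\epsilon\to0$. The bounds of Ref.~\cite{ho} place this crossover only between $\ln M=D$ and $\ln M=4D$.

Strong tuning costs an additive term. Suppose that the stimuli can be divided into $n$ cells, within each of which both populations have depth $\epsilon$. Conditioning on the cell lowers the MI by an amount between $0$ and $\ln n$, so Eq.~(\ref{order}) implies $I\ge I'-\ln n$. For equicontinuous tuning curves on a compact stimulus space, $n$ does not depend on $N$.

The order $\epsilon$ in Eq.~(\ref{order}) cannot be improved, whichever pairwise distance is used. Take three equiprobable stimuli and three independent neurons. In one population neuron $i$ fires with probability $te^\epsilon$ for stimulus $i$ and with probability $t$ otherwise. In the other the two probabilities are exchanged. For every pair of stimuli the two populations are the same, up to relabeling and one uninformative neuron. As $t\to0$, however, $I/3t\to\langle x\ln x\rangle-\langle x\rangle\ln\langle x\rangle$, with $x$ uniform on $(e^\epsilon,1,1)$ in the first case and on $(1,e^\epsilon,e^\epsilon)$ in the second. The ratio of these limits is $1+\epsilon/9+O(\epsilon^2)$. Since the distances are also linear in $t$, a rescaling of order $\epsilon$ is needed to compensate.

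We now ask which equilibrium populations obey Eq.~(\ref{reg}). For pairwise interactions a bound on the linear susceptibility is enough. Let
\begin{equation}
Q({\bf r})\propto\exp\Big(\sum_{i<j}J_{ij}r_ir_j+\sum_i\beta_ir_i\Big),
\label{ising}
\end{equation}
with $J$ symmetric, $J_{ii}=0$, $\sum_j|J_{ij}|\le J_0$, and arbitrary biases $\beta_i$. We call the model unbiased if it is symmetric under reversal of all the spins $\tau_i=2r_i-1$, and denote averages in the unbiased model by $\langle\cdots\rangle_0$.

\medskip\noindent{\bf Theorem 2.} {\it Equation (\ref{reg}) holds with $\chi=\max(\chi_0,e^{2J_0\chi_0^2})$ in each of the following cases:

(a) $J_0<4$, with $\chi_0=1/(1-J_0/4)$;

(b) all $J_{ij}\ge0$, with $\chi_0=\max_i\sum_j\langle\tau_i\tau_j\rangle_0$.}\medskip

Case (b) allows any connectivity. For nearest-neighbor couplings on subsets of $\mathbb Z^d$, it gives a constant independent of $N$ at every temperature above the critical one \cite{abf}.

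We first show that $\sum_j|C_{ij}|\le\chi_0\Delta_i$ for all fields and all couplings $sJ$ with $0\le s\le1$. In case (a) we use induction on $N$. Absorb the biases into $h$, and let $\Psi$ be the log partition function without neuron $i$. The log-odds of neuron $i$ is $h_i+\Psi(h+sJ_i)-\Psi(h)$, where $J_i$ is the $i$th row of $J$. Its derivative along $b$ is $(Cb)_i/\Delta_i$. By the induction hypothesis and $\Delta_j\le1/4$, this is at most $1+J_0\chi_0/4=\chi_0$.

In case (b) we use the inequality of Ding, Song and Sun \cite{dss}. It states that in any ferromagnet, for any field $f$ on the spins and any field $f'$ with values in $[0,\infty]$,
\[
\langle\tau_j\rangle_{f+f'}-\langle\tau_j\rangle_{f-f'}\le\langle\tau_j\rangle_{f'}-\langle\tau_j\rangle_{-f'} .
\]
Take $f'$ infinite at $i$ and zero elsewhere. The left side is then $2C_{ij}/\Delta_i$, which is nonnegative by the FKG inequality. The right side is twice the zero-field correlation, which increases with $s$ by the Griffiths inequality. Summing over $j$ gives the claim.

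To obtain the other two conditions we switch on the interactions gradually. Bauerschmidt and Dagallier \cite{bd} combined such a flow with Ref.~\cite{dss} to prove log-Sobolev inequalities. The matrix $\hat J=J+J_0\openone$ is positive semidefinite, and its diagonal only shifts the fields. The function $\psi(s,h)=\ln\sum_{\bf r}\exp(s\,{\bf r}^T\hat J{\bf r}/2+h\cdot{\bf r})$ satisfies
\[
\partial_s\psi=\tfrac12\sum_{jk}\hat J_{jk}(\partial_j\partial_k\psi+\partial_j\psi\,\partial_k\psi).
\]
Let $\kappa=\nabla^3\psi$ and
\[
{\cal D}=\partial_s-\tfrac12\sum_{jk}\hat J_{jk}\partial_j\partial_k-(\hat Jm)\cdot\nabla .
\]
Differentiating two and three times in $h$ gives
\begin{align}
{\cal D}C&=C\hat JC,\label{flow2}\\
{\cal D}\kappa(e_i,a,b)&=\kappa(\hat JCe_i,a,b)+\kappa(e_i,\hat JCa,b)\nonumber\\
&\quad+\kappa(e_i,a,\hat JCb),\label{flow3}
\end{align}
where $e_i$ is a coordinate vector. The operator ${\cal D}$ describes a diffusion with a smooth bounded drift. Its propagator $U_{s,s'}$ preserves positivity, and each of these cumulants obeys Duhamel's formula
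\[
f(s)=U_{s,0}f(0)+\int_0^sU_{s,s'}\,{\cal D}f(s')\,ds' .
\]
The diagonal of Eq.~(\ref{flow2}) gives $0\le{\cal D}\Delta_i\le J_0\chi_0^2\Delta_i/4$. Consequently
\begin{align}
U_{s,s'}\Delta_i(s')&\le\Delta_i(s),\label{up}\\
\Delta_i(1)&\le e^{J_0\chi_0^2/4}\,U_{1,0}\Delta_i(0).\nonumber
\end{align}
At $s=0$ the neurons are independent. Since $C\hat JC\succeq0$,
\[
C(1)\succeq U_{1,0}\Delta(0)\succeq e^{-J_0\chi_0^2/4}\Delta(1),
\]
which is the third condition of Eq.~(\ref{reg}).

For the second condition, let $Y(s)$ be the supremum of $|\kappa(e_i,a,b)|/\Delta_i$ over $i$, $h$ and $\|a\|_\infty,\|b\|_\infty\le1$. It is bounded for each fixed $N$, and $Y(0)\le1$. We have $\|\hat JCe_i\|_1\le2J_0\chi_0\Delta_i$ and $\|\hat JCa\|_\infty\le J_0\chi_0/2$. Each term on the right of Eq.~(\ref{flow3}) is therefore at most $J_0\chi_0Y\Delta_i/2$ in absolute value. Duhamel's formula and Eq.~(\ref{up}) give
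\[
Y(s)\le1+\tfrac32J_0\chi_0\int_0^sY(s')\,ds' .
\]
Thus $Y(1)\le e^{3J_0\chi_0/2}$, and Theorem 2 is proved.

We turn to the necessity of our assumptions. We say that \emph{distances determine information} in a family of networks if, for every $\gamma>0$, there is an $\epsilon>0$ with the following property. The comparison of Theorem 1, with $1+\gamma$ in place of $1+A\epsilon$, holds in both directions between any member of the family with inputs of depth $\epsilon$ and any Gaussian population. We call a ferromagnet homogeneous if $\sum_j\langle\tau_i\tau_j\rangle_0$ is the same for all $i$, as on a periodic lattice or a complete graph.

\medskip\noindent{\bf Theorem 3.} {\it (a) In a family of homogeneous unbiased ferromagnets with bounded $J_0$, distances determine information if and only if the susceptibility $\chi_0$ is bounded.

(b) In the family of all recurrent networks that obey Eq.~(\ref{rho}), distances determine information if $\rho<1$, and do not if $\rho>1$.}\medskip

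The positive statements are contained in Theorems 1 and 2. For the negative ones take two stimuli, and let the probability $p$ of one of them tend to zero. Then $I/p$ tends to the Kullback-Leibler (KL) distance of the rare response probability from the common one. For a Gaussian population this limit is $4D_C$, whichever stimulus is rare. If distances determine information, the two KL distances must therefore agree within a factor $(1+\gamma)^2$. It suffices to find arbitrarily weak inputs for which their ratio stays away from one.

For a ferromagnet let the two stimuli apply the uniform fields $0$ and $t$ to the spins, so that the depth is $2t$. With $\Lambda(t)=\ln\langle\exp(t\sum_i\tau_i)\rangle_0$, the two KL distances are $t\Lambda'-\Lambda$ and $\Lambda$. Their ratio is $d\ln\Lambda/d\ln t-1$.

By the Lee-Yang theorem, $\Lambda(t)=\sum_k\ln(1+t^2/t_k^2)$ with real $t_k$ \cite{newman}. Hence $\Lambda$ is bounded below by its Taylor polynomial of degree four. Aizenman's tree bound \cite{aiz} states that the joint cumulant of $\tau_{i_1},\dots,\tau_{i_4}$ is at most $2\sum_j\prod_{l=1}^4\langle\tau_{i_l}\tau_j\rangle_0$ in absolute value. It follows that
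\begin{equation}
N\Big(\frac{\chi_0t^2}{2}-\frac{\chi_0^4t^4}{12}\Big)\le\Lambda(t)\le Nt .
\end{equation}
As $t$ grows from $\chi_0^{-3/2}$ to $\chi_0^{-1/2}$, $\Lambda$ thus grows by a factor of at most $\frac{12}{5}\chi_0^{3/2}$. If $\chi_0\ge200$, some $t$ in this interval has $d\ln\Lambda/d\ln t\le5/3$. The ratio of the KL distances is then at most $2/3$, at a depth of at most $2\chi_0^{-1/2}$. This proves (a).

For (b), take $S+1$ successive layers of $n$ units, and let $x_l+1/2$ be the fraction of active units in layer $l$. Set $F=0$ in the first layer, $F=4\rho x_{l-1}$ in layers $l=2,\dots,S$, and $F=1+x_S$ in the last layer. Equation (\ref{rho}) holds. The two stimuli give inputs $\pm\epsilon/2$ to the first and last layers only.

As $n\to\infty$ the law of large numbers gives $x_1=\pm[\sigma(\epsilon/2)-1/2]$ and $x_l=\frac12\tanh(2\rho x_{l-1})$. For $\rho>1$ and $S\to\infty$, $x_S$ tends to a nonzero fixed point $\pm x_*$, which does not depend on $\epsilon$. By the chain rule the two KL distances, divided by $n$, tend to
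\[
(1+O(\epsilon))\,\frac{\epsilon^2}{2}\Big[\frac14+\sigma'(1\pm x_*)\Big].
\]
Since $\sigma'(1+x_*)<\sigma'(1-x_*)$, their ratio stays away from one as $\epsilon\to0$. This proves Theorem 3.

The distances also determine how accurately the stimulus can be identified. For a discrete prior let $P_e$ be the probability of error of the optimal decoder, which selects the stimulus of largest posterior probability.

\medskip\noindent{\bf Theorem 4.} {\it For two populations as in Theorem 1, let $2\le\alpha\le1/(A\epsilon)$. If $D_C\ge(1+A\alpha\epsilon)D_C'$ for all pairs of stimuli, then for every discrete prior}
\begin{equation}
P_e\le\frac{\alpha}{\alpha-1}\,P_e' .
\end{equation}

By truncating the prior we may assume that there are finitely many stimuli. Use the third function of Eq.~(\ref{scores}). Its value $V$ is the mean of $\|\pi\|_\alpha$, where $\pi$ is the posterior. Every probability vector obeys
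\[
\|\pi\|_\infty\le\|\pi\|_\alpha\le\|\pi\|_\infty^{1-1/\alpha}\le1-\Big(1-\frac1\alpha\Big)(1-\|\pi\|_\infty).
\]
Averaging gives $(1-1/\alpha)P_e\le1-V\le P_e$, for any number of stimuli. Equations (\ref{mono}) and (\ref{sand}) yield $V\ge V'$ as before, and the theorem follows.

With $\alpha=\epsilon^{-1/2}$, the error is thus within a factor $1+O(\sqrt\epsilon)$ of that of a Gaussian population whose distances are rescaled by $1+O(\sqrt\epsilon)$. Because the bound is relative, it covers exponentially small errors as well as errors close to one. In the example of Eq.~(\ref{equi}), $P_e$ jumps from zero to one as $\ln M/D$ passes through $2$.

In conclusion, the relation between information, error and Chernoff Distance found in Ref.~\cite{ks} extends to interacting populations of any size and to arbitrary stimulus ensembles, once the smallest distance is replaced by the whole table of distances and the inputs are weak. Two such populations with the same table are nearly equivalent codes, however different their correlations. In ferromagnetic populations this description breaks down exactly when the susceptibility diverges. We have not decided the case $\rho=1$, the case of biased ferromagnets below the critical temperature, or whether the order $\sqrt\epsilon$ for the error can be improved to $\epsilon$.

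\end{document}
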